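\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\DeclareMathOperator{\GCV}{GCV}
\DeclareMathOperator{\RC}{RC}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sob}{\mathcal{W}^{m,2}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\hf}{\widehat{f}}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The exact rate of generalized cross-validation for M-type smoothing splines with non-smooth objective functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
M-type smoothing splines attain the least-squares rates without moment conditions if their smoothing parameter is suitably fixed in advance. In practice the parameter is often chosen by weighted generalized cross-validation (GCV), and it has been conjectured that this choice preserves the optimal rate. We settle the conjecture for quantile losses, and for Huber-type losses under symmetric unimodal errors, when the search covers all fits with up to order $n/\log^2 n$ degrees of freedom. We show that the error of the selected spline has the exact order of the best error attainable from an explicit effective sample size. It follows that GCV is rate-optimal if and only if both $\epsilon\psi(\epsilon)$ and $\psi(\epsilon)/\epsilon$ have finite mean, where $\psi$ is the score and $\epsilon$ the error. For Huber's loss the conjecture is thus true precisely when the errors have a first moment. For quantile losses it is false even with Gaussian errors, and for errors with tail index at most $1/2$ the selected spline is inconsistent. We also prove that a simple alternative criterion makes the ratio of the attained to the smallest possible error tend to one, without symmetry, unimodality or moments.
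\end{abstract}

\section{Introduction}

Suppose that responses recorded at fixed points $t_1,\dots,t_n\in[0,1]$ follow the model
\begin{equation*}
Y_i=f_o(t_i)+\epsilon_i,\quad (i=1,\dots,n),
\end{equation*}
where the errors are independent copies of a variable $\epsilon$ and $f_o$ belongs to the Sobolev space $\Sob=\Sob([0,1])$, $m\ge1$. The M-type smoothing spline of \citet{Huber1979} is a minimizer $\hf_\lambda$ over $\Sob$ of
\begin{equation}\label{eq:def}
\frac1n\sum_{i=1}^n\rho\{Y_i-f(t_i)\}+\lambda\|f^{(m)}\|_2^2,
\end{equation}
where $\rho$ is a convex loss with subgradient $\psi$. Its asymptotic theory was developed for smooth losses by \citet{Cox1983}, \citet{Cunningham1991} and \citet{Oh2007}, and for non-smooth losses by \citet{Shang2010} and \citet{Kalogridis2020}, among others. See \citet{Kalogridis2026} for general reproducing kernel spaces. These works show that, for bounded $\psi$ and a suitable deterministic $\lambda$, the squared error is $O_P(n^{-2m/(2m+1)})$ however heavy the tails of $\epsilon$ are.

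The estimator that is actually computed uses a data-driven $\lambda$. Write $r_i=Y_i-\hf_\lambda(t_i)$ and $W_i=\psi(r_i)/r_i$, and let $H(\lambda)$ be the hat matrix of the weighted least-squares spline with weights $W_i$. Following \citet{Cunningham1991}, \citet{Kalogridis2020} selects $\lambda$ by minimizing
\begin{equation}\label{eq:gcv}
\GCV(\lambda)=\frac{n^{-1}\sum_{i=1}^nW_ir_i^2}{\{1-n^{-1}\Tr H(\lambda)\}^2},
\end{equation}
for both Huber and least-absolute deviations splines, and conjectures that the minimizer decays at the optimal rate. For the square loss, \eqref{eq:gcv} is the criterion of \citet{Craven1979}, whose optimality was proved by \citet{Li1986}. That proof relies on the linearity of the estimator and on moments of the errors.

In this paper we determine the exact order of the error of the spline selected by \eqref{eq:gcv}. It is the order that an ideally tuned spline would attain from a sample of size
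\begin{equation}\label{eq:nu}
\nu_n=\frac{n}{\ell_n^{1/2m}\;n^{-1}\sum_{i=1}^n|\epsilon_i|},\qquad\text{where}\quad \ell_n=1+\int_{1/n}^1\frac{\psi(x)}{x}\,dx .
\end{equation}
The two factors in the denominator have different origins. Very large residuals inflate the numerator of \eqref{eq:gcv}, which multiplies the charge for each degree of freedom. Very small residuals receive large weights and inflate $\Tr H(\lambda)$, so that too many degrees of freedom are counted. Both effects lead to oversmoothing, and the conjecture holds exactly when both stay bounded. We then show that a criterion with an additive penalty is free of both effects and is asymptotically optimal in the sense of \citet{Li1986}.

Many other resistant selectors have been proposed for splines, see \citet{Koenker1994}, \citet{Cantoni2001} and \citet{Yuan2006}. Theory is available in neighbouring settings. \citet{Leung2005} studies robust cross-validation for kernel smoothers. \citet{BellecShen2021} and \citet{BellecKoriyama2023} tune M-estimators in linear models with Gaussian designs whose dimension is proportional to $n$. Bahadur representations for M-type splines along a deterministic sequence of smoothing parameters are given by \citet{Shang2010}. None of these results describes the minimizer of \eqref{eq:gcv}.

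The main obstacle is $\Tr H(\lambda)$. For a loss with a kink it depends on residuals that are far smaller than the error of a linear approximation to $\hf_\lambda$. We control such residuals by a finite-sample determinantal inequality, Proposition~\ref{prop:det}, which applies to any quadratically penalized M-estimator with a convex Lipschitz loss.

\section{Main results: effective sample size and rate optimality}

Let $\Omega$ be the $n\times n$ matrix with $v^\top\Omega v=\min\{\|f^{(m)}\|_2^2: f(t_i)=v_i \text{ for all } i\}$ and put $P=2n\lambda\Omega$. The fitted values minimize $\sum_i\rho(Y_i-v_i)+v^\top Pv/2$, and
\[
H(\lambda)=(W+P)^{-1}W,\qquad W=\diag\{w(r_i)\},\qquad w(x)=\psi(x)/x .
\]
We set $w(0)=\lim_{x\to0}w(x)$. If some weights are infinite, $\Tr H(\lambda)$ is the monotone limit of its values at finite weights. If $\Tr H(\lambda)=n$ we set $\GCV(\lambda)=\infty$. When \eqref{eq:def} has several minimizers, our results hold for each of them. We measure accuracy by
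\[
L_n(\lambda)=\frac1n\sum_{i=1}^n\{\hf_\lambda(t_i)-f_o(t_i)\}^2 .
\]
Throughout, $\hl$ is any value that minimizes \eqref{eq:gcv}, to within $1/n$, over
\[
\lambda\ge\lambda_n:=(n^{-1}\log^2n)^{2m}.
\]
Up to a logarithm, this is the whole range in which the least-squares spline has vanishing variance. Our assumptions are the following.

\begin{itemize}
\item[(A1)] $\rho$ is convex, $\rho(0)=0$, $\psi$ is bounded, and $x\psi(x)>0$ for $x\ne0$.
\item[(A2)] $\epsilon$ has a bounded continuous density $p$, $\E\psi(\epsilon)=0$ and $\xi:=\int p\,d\psi>0$.
\item[(A3)] $t_1<\dots<t_n$ and $\max_i|t_i-i/n|\le M/n$ for a constant $M$.
\item[(A4)] $f_o\in\Sob$ is not a polynomial of degree less than $m$.
\item[(A5)] One of the following holds:
\begin{itemize}
\item[(a)] $\rho$ is even, $\psi$ is concave on $(0,\infty)$, and $p$ is symmetric and unimodal;
\item[(b)] $\rho(x)=|x|+(2\alpha-1)x$ for some $\alpha\in(0,1)$.
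\end{itemize}
\end{itemize}

None of these conditions restricts the tails of the errors. Condition (A3) is quasi-uniformity of the design. Condition (A4) excludes the parametric case, as is usual in optimality theory for cross-validation. Case (a) of (A5) contains Huber's loss, $\log\cosh x$, $(1+x^2)^{1/2}-1$ and $|x|$. Case (b) contains all quantile losses and places no shape restriction on $p$.

To state the benchmark, let $f_\lambda$ minimize $\|f-f_o\|_2^2+\lambda\|f^{(m)}\|_2^2$ and define
\[
B(\lambda)=\|f_\lambda-f_o\|_2^2,\qquad \cR(\nu)=\inf_{0<\lambda\le1}\{B(\lambda)+\nu^{-1}\lambda^{-1/2m}\}.
\]
Thus $\cR(\nu)$ is the best balance of squared bias and variance for the given $f_o$ at sample size $\nu$. There is an orthonormal basis $\{\varphi_k\}$ of $\mathcal L^2([0,1])$ that diagonalizes the penalty, with eigenvalues $\eta_k=0$ for $k\le m$ and $\eta_k\asymp k^{2m}$ for $k>m$ \citep{Utreras1983}. In this basis
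\begin{equation}\label{eq:spectral}
B(\lambda)=\sum_k\Big(\frac{\lambda\eta_k}{1+\lambda\eta_k}\Big)^2\langle f_o,\varphi_k\rangle_2^2 .
\end{equation}
Hence $B(\lambda)$ is nondecreasing, $B(\lambda)/\lambda^2$ is nonincreasing, and $c\lambda^2\le B(\lambda)\le C\lambda$ on $(0,1]$ under (A4). In particular $\cR(\nu)\le C\nu^{-2m/(2m+1)}$ for $\nu\ge1$.

\begin{theorem}\label{thm:rate}
Assume (A1)--(A5), define $\nu_n$ by \eqref{eq:nu} and fix $0<\kappa\le1/(10m)$. There are constants $0<c<C$ such that, with probability tending to one,
\[
c\,\cR(n)\le\inf_{\lambda>0}L_n(\lambda)\le C\,\cR(n)
\]
and the following implications hold.
\begin{itemize}
\item[(i)] If $\nu_n\ge n^\kappa$, then $c\,\cR(\nu_n)\le L_n(\hl)\le C\,\cR(\nu_n)$.
\item[(ii)] If $\nu_n<n^\kappa$, then $L_n(\hl)\ge n^{-5m\kappa}$.
\item[(iii)] If $\sum_i|\epsilon_i|\ge n^2$, then $L_n(\hl)\ge c$.
\end{itemize}
\end{theorem}

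Part (i) gives matching bounds for each individual regression function, and $\kappa$ may be arbitrarily small. The theorem leads to the following answer to the conjecture.

\begin{theorem}\label{thm:iff}
Assume (A1)--(A3) and (A5). The following statements are equivalent.
\begin{itemize}
\item[(i)] $\E|\epsilon|<\infty$ and $\int_0^1x^{-1}\psi(x)\,dx<\infty$.
\item[(ii)] $L_n(\hl)/\inf_{\lambda>0}L_n(\lambda)=O_P(1)$ for every $f_o$ satisfying (A4).
\item[(iii)] $L_n(\hl)=O_P(n^{-2m/(2m+1)})$ for every $f_o$ satisfying (A4).
\end{itemize}
Condition (i) remains necessary for (iii) if \eqref{eq:gcv} is minimized over all $\lambda>0$.
\end{theorem}

Since $p(0)>0$ under (A2) and (A5), condition (i) says that $\E\{\epsilon\psi(\epsilon)\}$ and $\E\{\psi(\epsilon)/\epsilon\}$ are both finite. When the bias behaves like a power of $\lambda$, we also obtain the order of $\hl$ itself.

\begin{cor}\label{cor:power}
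Assume (A1)--(A5).
\begin{itemize}
\item[(i)] If $\E|\epsilon|^\beta<\infty$ for some $\beta>1/2$, and $B(\lambda)\asymp\lambda^{s/m}$ on $(0,1]$ for some $s\in(m,2m]$, then with probability tending to one
\[
\hl\asymp\nu_n^{-2m/(2s+1)}\qquad\text{and}\qquad L_n(\hl)\asymp\nu_n^{-2s/(2s+1)} .
\]
\item[(ii)] If $\limsup_{x\to\infty}x^{1/2}\Pr(|\epsilon|>x)>0$, then $L_n(\hl)$ does not tend to zero in probability.
\end{itemize}
\end{cor}

The optimal orders in (i) are obtained by replacing $\nu_n$ with $n$. The value $s=2m$ is the case of super-convergence, in which $f_o\in\mathcal W^{2m,2}$ satisfies the natural boundary conditions.

\medskip
Example 1 (Huber's loss, integrable errors). Here $\nu_n\asymp n$. GCV attains the oracle rate for every $f_o$ in (A4), including the super-convergent rate. A finite variance is not needed.

\medskip
Example 2 (Huber's loss, heavier tails). For Cauchy and slash errors $\nu_n\asymp n/\log n$. If $\Pr(|\epsilon|>x)\sim cx^{-\beta}$ with $1/2<\beta<1$, then $\nu_n$ has exact order $n^{2-1/\beta}$ in probability, and a power of $n$ is lost. For $\beta\le1/2$ the selected spline is inconsistent. In all these cases a deterministic $\lambda$ attains the optimal rate.

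\medskip
Example 3 (Quantile and absolute losses). Here $\ell_n\asymp\log n$, so $\nu_n\asymp n/(\log n)^{1/2m}$ even for Gaussian errors. The conjecture fails for every error density in (A2). Rounding the kink of $|x|$ quadratically over a fixed interval gives a Huber loss, to which Examples 1 and 2 apply.

\medskip
The upper bound in Example 3 depends on the next inequality. It bounds the number of small residuals, and in particular the number of interpolated observations, which serves as the degrees of freedom of a quantile fit \citep{Koenker1994,LiLiuZhu2007}.

\begin{prop}\label{prop:det}
Let $Y_1,\dots,Y_n$ be independent with densities bounded by $\bar p$, and let $\rho$ be convex with $|\psi|\le\bar\psi$. For a positive definite matrix $\Sigma$ and a vector $\pi$, let $\widehat v$ minimize $\sum_i\rho(Y_i-v_i)+v^\top\Sigma v/2-\pi^\top v$. For $s>0$ put $Z=\#\{i:|Y_i-\widehat v_i|<s\}$. Then
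\[
\E\,2^Z\le\det\{(1+2\bar ps)I+2\bar p\bar\psi\,\Sigma^{-1}\}.
\]
\end{prop}

\section{Computation and optimal smoothing parameter selection}

Both defects of \eqref{eq:gcv} can be avoided at the cost of one further fit. Let $\widetilde r_i$ be the residuals of the spline with $\lambda=n^{-m}$, let $s_n=n^{-1/5}$, and put
\[
\widehat\tau^2=\frac1n\sum_{i=1}^n\psi(\widetilde r_i)^2,\qquad
\widehat\xi=\frac1{2ns_n}\sum_{i=1}^n\{\psi(\widetilde r_i+s_n)-\psi(\widetilde r_i-s_n)\}.
\]
If $\widehat\xi=0$, replace it by one. Let $\widetilde\lambda$ minimize, to within $1/n$ and over $\lambda\ge\lambda_n$,
\begin{equation}\label{eq:rc}
\RC(\lambda)=\frac1n\sum_{i=1}^n\rho\{Y_i-\hf_\lambda(t_i)\}+\frac{\widehat\tau^2}{n}\Tr(\widehat\xi I+2n\lambda\Omega)^{-1}.
\end{equation}
This is a spline version of the Akaike-type criteria of \citet{Ronchetti1985} and \citet{Burman1995}. The trace is a multiple of that of an unweighted least-squares smoother, so standard spline routines compute it.

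\begin{theorem}\label{thm:opt}
Assume (A1)--(A4). Then $L_n(\widetilde\lambda)/\inf_{\lambda>0}L_n(\lambda)\to1$ in probability.
\end{theorem}

The first term of \eqref{eq:rc} diverges when $\E|\epsilon|=\infty$, as does the numerator of \eqref{eq:gcv}. In \eqref{eq:rc}, however, the divergent part is an additive constant and does not affect the minimizer.

\section{Concluding remarks}

The resistance of an M-type spline to heavy tails is not automatically inherited by the tuned estimator. Weighted GCV reintroduces a first-moment condition, and for quantile losses it also oversmooths by a power of $\log n$. Outside these cases it is rate-optimal for the standard resistant losses. Theorem~\ref{thm:opt} shows that neither limitation is inherent in data-driven smoothing.

Some questions remain. Our upper bounds for GCV do not cover a search among nearly interpolating fits, $\lambda<\lambda_n$. We have not treated unbounded scores or auxiliary scale estimates. For Huber-type losses, symmetry and unimodality enter only through Lemma~\ref{lem:pop}, and we make no claim about GCV for other error shapes.

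\section*{Appendix: Proofs}

\subsection*{A.1 Preliminaries}

The positive constants $c,C$ may change from line to line and do not depend on $n$ or $\lambda$. We take $n$ large, and write w.h.p.\ for ``with probability tending to one''. For vectors, $|v|$ and $|v|_\infty$ are the Euclidean and maximum norms, and $|v|_Q^2=v^\top Qv$. Put $\mathbf f=(f_o(t_i))_i$, $\tau^2=\E\psi(\epsilon)^2$, $\mathcal G=\{2^j\lambda_n:j\ge0\}$ and
\[
d=\lambda^{-1/2m},\quad R=nB(\lambda)+d,\quad A=\xi I+P,\quad b=-A^{-1}P\mathbf f,\quad u_i=\hf_\lambda(t_i)-f_o(t_i).
\]

For an interval $U\subset[0,1]$ of length $h$ and $v\in\Sob$, let $\|v\|_U^2=\sum_{t_i\in U}v(t_i)^2+nh^{2m}\int_U|v^{(m)}|^2$. If $nh$ is large, then
\begin{equation}\label{eq:embed}
h^{2j}\sup_U|v^{(j)}|^2\le C(nh)^{-1}\|v\|_U^2,\qquad 0\le j<m .
\end{equation}
For polynomials of degree less than $m$ this follows from (A3), and Taylor's formula gives the general case.

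The $k$th smallest eigenvalue of $n\Omega$ is at least $ck^{2m}$ for $k>m$, and at most $Ck^{2m}$ for $k\le cn$. These standard bounds follow from the min-max principle, using piecewise Taylor approximation for the first and $k$ disjoint smooth bumps for the second. Let $K_\mu=(\mu I+P)^{-1}$. The eigenvalue bounds and \eqref{eq:embed} give, uniformly for $\lambda_n\le\lambda\le1$ and $c\le\mu\le C\log n$,
\begin{equation}\label{eq:trace}
\Tr(\mu K_\mu)\asymp\Tr\{(\mu K_\mu)^2\}\asymp\mu^{1/2m}d,\qquad \max_i\,(\mu K_\mu)_{ii}\le C\mu^{1/2m}d/n .
\end{equation}
In the same range of $\lambda$,
\begin{equation}\label{eq:bias}
|b|_A^2\le Cn\lambda,\qquad |b|^2+d\asymp R\ge cn^{1/(4m+1)} .
\end{equation}
The first bound holds because $|b|_A^2\le\mathbf f^\top P\mathbf f$, and the last because $B(\lambda)\ge c\lambda^2$.

To prove the equivalence in \eqref{eq:bias}, let $e=f_{2\lambda/\xi}-f_o$. This function is bounded in $\Sob$ and has $\|e\|_2^2\asymp B(\lambda)$. Write $f_o+e+v$ for the natural spline with values $\mathbf f+b$. Subtracting the two Euler equations and using (A3) and \eqref{eq:embed},
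\[
N^2:=\frac\xi n\sum_iv(t_i)^2+2\lambda\|v^{(m)}\|_2^2=\xi\Big\{\int ev-\frac1n\sum_i(ev)(t_i)\Big\}\le\frac Cn\int|(ev)'|\le\frac{Cd}{n}N .
\]
Hence $\sum_iv(t_i)^2\le Cd^2/n\le Cd$. Also $|\sum_ie(t_i)^2-n\|e\|_2^2|\le C$ by (A3), and \eqref{eq:bias} follows.

Let $g(x)=x\psi(x)$, so that $W_ir_i^2=g(r_i)$. Below, $q$ stands for $\rho$, or for $g$ when (A5) is assumed. Define
\[
M_q(x)=\E\{q(\epsilon-x)-q(\epsilon)\},\qquad \Delta_q(\lambda)=\sum_i\{q(r_i)-q(\epsilon_i)\}.
\]

\begin{lemma}\label{lem:pop}
The function $q$ is Lipschitz, $q'$ has bounded variation and $\E q'(\epsilon)=0$. Moreover, $M_q''$ is bounded and continuous, $M_\rho''(0)=\xi$, and $c\min(x^2,|x|)\le M_q(x)\le Cx^2$. Under (A5)(a),
\begin{equation}\label{eq:key}
\E w(\epsilon)\ge\xi\qquad\text{and}\qquad \E\{g'(\epsilon)\psi(\epsilon)\}\le2\xi\,\E g(\epsilon),
\end{equation}
where $\E w(\epsilon)$ and $\E g(\epsilon)$ may be infinite.
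\end{lemma}

\begin{proof}
If $q'$ has bounded variation, then $M_q''(x)=\int p(x+y)\,dq'(y)$. Together with convexity, this proves the claims for $\rho$. Under (b), $g=\rho$.

Under (a), $g'=\psi+x\psi'$ is odd. By concavity, the variation of $x\psi'$ on $(0,\infty)$ is at most $\int_0^\infty\psi'\,dx+\int_0^\infty x\,d(-\psi')\le2\sup\psi$. For $x\ge0$,
\[
(M_g-M_\rho)'(x)=\int_0^\infty y\psi'(y)\{p(y-x)-p(y+x)\}\,dy\ge0,
\]
so $M_g\ge M_\rho$ by symmetry.

For \eqref{eq:key}, note that $w$ is nonincreasing on $(0,\infty)$, and put $\Theta(x)=2w(x)\int_0^xg-\int_0^xg'\psi$. Then $\Theta(0+)=0$ and, almost everywhere,
\[
\Theta'(x)=-w'(x)\Big\{x^2\psi(x)-2\int_0^xy\psi(y)\,dy\Big\}\ge0 .
\]
By Khinchine's representation, $\epsilon$ is uniform on $(-X,X)$ given a positive variable $X$. Thus $\xi=\E w(X)\le\E w(\epsilon)$, and
\[
\E\{g'(\epsilon)\psi(\epsilon)\}=\E\Big\{\frac1X\int_0^Xg'\psi\Big\}\le2\E\Big\{w(X)\frac1X\int_0^Xg\Big\}\le2\,\E w(X)\,\E g(\epsilon).
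\]
The last step is Chebyshev's association inequality, since $x^{-1}\int_0^xg$ is nondecreasing.
\end{proof}

\begin{lemma}\label{lem:ep}
Let $\phi_1,\dots,\phi_k$, $k\le n$, be independent random functions on $\mathbb R$ with $\phi_i(0)=0$. Suppose that $\phi_i$ has a Lipschitz constant $\Lambda_i\le C$ with $\E\Lambda_i^2\le\sigma^2$. Let $Q\succeq cI$ and fix $\delta\in(0,1)$. With probability at least $1-n^{-4}$, for all $v\in\mathbb R^k$,
\[
\Big|\sum_i\{\phi_i(v_i)-\E\phi_i(v_i)\}\Big|\le\delta|v|_Q^2+C\delta^{-1}(\sigma^2\Tr Q^{-1}+\log n).
\]
\end{lemma}

\begin{proof}
Let $X_r$ be the supremum of the left side over $|v|_Q\le r$. Symmetrization and the contraction principle \citep[Theorem 4.12]{Ledoux1991} give, with independent random signs $e_i$,
\[
\E X_r\le4\,\E\sup_{|v|_Q\le r}\Big|\sum_ie_i\Lambda_iv_i\Big|\le4r\sigma(\Tr Q^{-1})^{1/2}.
\]
By the functional Hoeffding inequality \citep[Theorem 3.26]{Wainwright2019}, a supremum of sums of independent terms exceeds its mean by $y$ with probability at most $\exp\{-y^2/(4S)\}$, where $S$ bounds the sum of the squared ranges of the terms. Here $S\le Cr^2$. Take $y=Cr(\log n)^{1/2}$ and a union bound over dyadic $r\in[1,2n^2]$. This proves the claim for $|v|_Q\le n^2$. For larger $v$, the left side is at most $C\sqrt n|v|\le\delta|v|_Q^2$.
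\end{proof}

\subsection*{A.2 Expansions that are uniform in the smoothing parameter}

The first step uses exponentially weighted energy estimates, a device from the theory of elliptic equations \citep{Agmon1982}.

\begin{lemma}\label{lem:sup}
There is $\lambda_0>0$ such that w.h.p., for all $\lambda\in[\lambda_n,\lambda_0]$,
\[
|u|_\infty^2\le C(n^{-1}d\log n+d^{1-2m}).
\]
\end{lemma}

\begin{proof}
Put $\rho_i^*(x)=\rho(\epsilon_i-x)-\rho(\epsilon_i)+(|x|-1)_+^2$, so that $\E\rho_i^*(x)\ge cx^2$ for all $x$. Let $v$ minimize
\[
F^*(v)=\sum_i\rho_i^*\{v(t_i)\}+n\lambda\|f_o^{(m)}+v^{(m)}\|_2^2 .
\]
Let $h$ be the power of two with $h\le1/d<2h$, and partition $[0,1]$ into intervals $U$ of length $h$. Fix one of them, $U_0$, with centre $t_0$. Put $\omega(t)=1/\cosh\{\theta(t-t_0)/h\}$ for a small constant $\theta\in(0,1)$, and $\omega_U=\sup_U\omega$. Then $\omega\ge\omega_U/e$ on $U$, $|\omega^{(j)}|\le C(\theta/h)^j\omega$ and $\sum_U\omega_U\le C/\theta$.

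Compare $v$ with $(1-y\omega)v$ and let $y\downarrow0$. Since $\rho_i^*$ is convex and vanishes at zero,
\begin{equation}\label{eq:energy}
\sum_i\omega(t_i)\rho_i^*\{v(t_i)\}+2n\lambda\int(f_o+v)^{(m)}(\omega v)^{(m)}\le0 .
\end{equation}
On each $U$ apply Lemma~\ref{lem:ep} with $\phi_i(x)=\omega_U^{-1}\omega(t_i)\{\rho(\epsilon_i-x)-\rho(\epsilon_i)\}$. Take for $Q$ the form obtained by minimizing $\|\cdot\|_U^2$ over functions with given values at the $t_i\in U$. By \eqref{eq:embed}, $\Tr Q^{-1}\le C$. There are $O(n^2)$ triples $(h,U_0,U)$, so w.h.p., for all of them,
\[
\sum_{t_i\in U}\omega(t_i)\rho_i^*\{v(t_i)\}\ge\omega_U\Big\{c\sum_{t_i\in U}v(t_i)^2-\delta\|v\|_U^2-C\delta^{-1}\log n\Big\}.
\]
Leibniz's rule and \eqref{eq:embed} give $n\lambda\int_U|(\omega v)^{(m)}-\omega v^{(m)}|^2\le C\theta^2\omega_U^2\|v\|_U^2$. The contribution of $U$ to the second term of \eqref{eq:energy} is therefore at least
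\[
\omega_U\Big\{c\,nh^{2m}\int_U|v^{(m)}|^2-C\theta\|v\|_U^2-C(n\lambda)^{1/2}\|v\|_U\Big\}.
\]
Fix $\theta$ and $\delta$ small. Then \eqref{eq:energy} yields $\|v\|_{U_0}^2\le\sum_U\omega_U\|v\|_U^2\le C(\log n+n\lambda)$. By \eqref{eq:embed}, every minimizer of $F^*$ satisfies the asserted bound, which is below $1/4$ if $\lambda_0$ is small.

Let $F$ be $F^*$ without the terms $(|x|-1)_+^2$. Its minimizers are the functions $\hf_\lambda-f_o$. Since $F=F^*$ near $v$, convexity shows that $v$ minimizes $F$. Any minimizer of $F$ that is bounded by one at the design points also minimizes $F^*$, and so is bounded by $1/2$ there. The minimizers of $F$ form a convex set. Hence all of them are bounded by $1/2$ at the design points and minimize $F^*$.
\end{proof}

\begin{lemma}\label{lem:exp}
For every $\delta>0$ there is $\lambda_0>0$ such that w.h.p., for all $\lambda\in[\lambda_n,\lambda_0]$,
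\begin{align*}
\big|\,|u|^2-|b|^2-\tau^2\Tr A^{-2}\big|&\le\delta R,\\
\Big|\Delta_q(\lambda)-\sum_iM_q(u_i)+\E\{q'(\epsilon)\psi(\epsilon)\}\Tr A^{-1}\Big|&\le\delta R .
\end{align*}
In particular, $nL_n(\lambda)\asymp R$ on $[\lambda_n,\lambda_0]$ w.h.p.\ if $\lambda_0$ is small.
\end{lemma}

\begin{proof}
Let $z=(\psi(\epsilon_i))_i$, $z_q=(q'(\epsilon_i))_i$ and $\widetilde u=b+A^{-1}z$. The Hanson--Wright inequality \citep{Rudelson2013} states that a quadratic form with symmetric matrix $S$ in independent, centred, bounded variables is within $C\{(y\Tr S^2)^{1/2}+y\|S\|\}$ of its mean with probability at least $1-2e^{-y}$. Apply it, polarization and Hoeffding's inequality with $y=C\log n$, on a geometric grid of $\lambda$ with ratio $1+n^{-2}$. Between grid points $A^{-1}$ changes by $O(n^{-2})$ in operator norm. Since $\log n=o(R)$, we obtain w.h.p., uniformly on $[\lambda_n,1]$,
\begin{equation}\label{eq:forms}
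\begin{gathered}
|\widetilde u|^2=|b|^2+\tau^2\Tr A^{-2}+o(R),\qquad z_q^\top\widetilde u=\E\{q'(\epsilon)\psi(\epsilon)\}\Tr A^{-1}+o(R),\\
z_q^\top A^{-1}z_q\le CR,\qquad |\widetilde u|_\infty^2\le C(n^{-1}d\log n+d^{1-2m}).
\end{gathered}
\end{equation}
The last bound uses $b_i^2\le(A^{-1})_{ii}|b|_A^2$, \eqref{eq:trace} and \eqref{eq:bias}.

Choose $0<a\le\delta^2$ such that $|M_\rho(x)-\xi x^2/2|\le\delta x^2$ for $|x|\le a$. Choose $\lambda_0$ such that $|u|_\infty\le a$ and $|\widetilde u|_\infty\le a$ on $[\lambda_n,\lambda_0]$ w.h.p. Let $[x]$ be the projection of $x$ onto $[-a,a]$ and put
\[
\phi_i(x)=q(\epsilon_i-[x])-q(\epsilon_i)+q'(\epsilon_i)[x].
\]
The Lipschitz constant of $\phi_i$ is at most the variation of $q'$ on $[\epsilon_i-a,\epsilon_i+a]$, whose second moment is at most $Ca$. Define $Q$ by $Q^{-1}=A^{-1}+bb^\top/|b|^2$. Then $Q\succeq cI$, $\Tr Q^{-1}\le Cd$ and $|v|_Q^2\le|v-b|_A^2+|b|^2$. By Lemma~\ref{lem:ep}, w.h.p., for all $\lambda\in\mathcal G\cap(0,1]$ and all $|v|_\infty\le a$,
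\begin{equation}\label{eq:rem}
\Big|\sum_i\{q(\epsilon_i-v_i)-q(\epsilon_i)-M_q(v_i)\}+z_q^\top v\Big|\le C\delta(|v-b|_A^2+R).
\end{equation}
For $\lambda'\in[\lambda,2\lambda]$, diagonalizing $\Omega$ shows that $|b_{\lambda'}-b_\lambda|_{A_\lambda}\le C|b_\lambda|$. Also $A_\lambda\preceq A_{\lambda'}$ and $R_\lambda\asymp R_{\lambda'}$. Hence \eqref{eq:rem} extends to all $\lambda\in[\lambda_n,\lambda_0]$.

Up to a constant, $-z^\top v+\xi|v|^2/2+|\mathbf f+v|_P^2/2$ equals $|v-\widetilde u|_A^2/2$. The objective \eqref{eq:def} is no larger at $\mathbf f+u$ than at $\mathbf f+\widetilde u$. So \eqref{eq:rem} with $q=\rho$, together with $|\widetilde u-b|_A^2\le CR$, gives
\[
|u-\widetilde u|_A^2\le C\delta(|u-\widetilde u|_A^2+R).
\]
For small $\delta$ it follows that $|u-\widetilde u|_A^2\le C\delta R$, and then $|z_q^\top(u-\widetilde u)|\le C\delta^{1/2}R$ by the Schwarz inequality. Now \eqref{eq:forms} and \eqref{eq:rem} give both claims with $C\delta^{1/2}$ in place of $\delta$, which suffices. The final assertion follows from \eqref{eq:trace} and \eqref{eq:bias}.
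\end{proof}

\begin{lemma}\label{lem:ends}
(i) For every fixed $\lambda_0>0$, w.h.p.\ $L_n(\lambda)\asymp1$ and $\Delta_q(\lambda)\asymp n$ uniformly in $\lambda\ge\lambda_0$.

(ii) W.h.p., $L_n(\lambda)\ge c/\log^4n$ for all $\lambda<\lambda_n$.
\end{lemma}

\begin{proof}
(i) Lemma~\ref{lem:ep} with $Q=I+n\Omega$ shows that
\[
\sum_i[q\{\epsilon_i-v(t_i)\}-q(\epsilon_i)]=\sum_iM_q\{v(t_i)\}+o_P(n)
\]
uniformly on every ball of $\Sob$. By Lemma~\ref{lem:pop} and Taylor's formula,
\[
\frac1n\sum_iM_\rho\{(f-f_o)(t_i)\}+\lambda_0\|f^{(m)}\|_2^2\ge c\|f\|_{\Sob}-C .
\]
Thus w.h.p.\ the objective is larger on a sufficiently large fixed sphere than at $f=0$. By convexity, all $\hf_\lambda$ with $\lambda\ge\lambda_0$ lie inside that sphere.

Comparing $\hf_\lambda$ with $(1-y)\hf_\lambda$ for $y\in(0,1)$ gives $\lambda_0y\|\hf_\lambda^{(m)}\|_2^2\le C(yL_n^{1/2}+y^2)+o_P(1)$. Hence $\|\hf_\lambda^{(m)}\|_2^2\le CL_n^{1/2}+o_P(1)$, uniformly in $\lambda\ge\lambda_0$. The root mean square distance, at the design points, from $f_o$ to the polynomials of degree less than $m$ is at most $L_n^{1/2}+C\|\hf_\lambda^{(m)}\|_2$. By (A4) this distance is bounded away from zero, so $L_n\ge c$. Since $|u|_\infty\le C$, Lemma~\ref{lem:pop} gives $\Delta_q\asymp n$.

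(ii) At $\lambda_n$ we have $|b|^2=o(d)$, and $\xi\Tr A^{-2}\le\Tr A^{-1}$. Lemmas~\ref{lem:sup} and \ref{lem:exp} therefore give $\Delta_\rho(\lambda_n)\le-cn/\log^2n$. The data-fit term of a penalized minimizer is nondecreasing in $\lambda$, so the same bound holds for $\lambda<\lambda_n$. Since $\rho$ is Lipschitz, $|\Delta_\rho(\lambda)|\le CnL_n(\lambda)^{1/2}$, and the claim follows.
\end{proof}

\subsection*{A.3 The trace of the weighted hat matrix}

The next proof uses a change of variables, as does the derivation of the finite-sample density of regression quantiles by \citet{Koenker1978}.

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Mollifying $\rho$ preserves its convexity and the bound on $\psi$, and the corresponding minimizers converge to $\widehat v$. Since $Z$ is defined by strict inequalities, Fatou's lemma allows us to assume that $\rho$ is smooth.

Fix a nonempty $J\subset\{1,\dots,n\}$, condition on $(Y_i)_{i\notin J}$, and define
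\[
\Phi(v_J)=\min_{v_{J^c}}\Big\{\sum_{i\notin J}\rho(Y_i-v_i)+v^\top\Sigma v/2-\pi^\top v\Big\}.
\]
This function is smooth and strongly convex. Its inverse Hessian is $\{(\Sigma+D)^{-1}\}_{JJ}$ for a diagonal matrix $D\succeq0$, and so is at most $S:=(\Sigma^{-1})_{JJ}$. With $r=Y_J-\widehat v_J$, the first-order condition is $\nabla\Phi(\widehat v_J)=\psi(r)$, where $\psi$ acts coordinatewise. Equivalently,
\[
Y_J=r+(\nabla\Phi)^{-1}\{\psi(r)\}.
\]
The Jacobian determinant of the right side, as a function of $r$, is positive and at most $\det[I+S\diag\{\psi'(r_i)\}]$. The values of $Y_J$ for which $r\in(-s,s)^J$ therefore form a set of volume at most
\[
\int_{(-s,s)^J}\det[I+S\diag\{\psi'(r_i)\}]\,dr=\det[2sI+\{\psi(s)-\psi(-s)\}S].
\]
The equality holds because the determinant is linear in each column, and column $i$ depends only on $r_i$. With $X=2\bar psI+2\bar p\bar\psi\Sigma^{-1}$ we obtain
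\[
\Pr(|Y_i-\widehat v_i|<s\text{ for all }i\in J)\le\det X_{JJ}.
\]
Sum over all $J$, with the value one for the empty set. The left sides sum to $\E2^Z$ and the right sides to $\det(I+X)$.
\end{proof}

For a positive diagonal matrix $W$, put
\[
T(W)=\Tr\{(W+P)^{-1}W\}=n-\Tr\{P^{1/2}(W+P)^{-1}P^{1/2}\}.
\]
This is nondecreasing in $W$ and nonincreasing in $\lambda$. The last matrix lies between $0$ and $I$, and changing $k$ weights alters it by a matrix of rank at most $k$. So changing $k$ weights changes $T$ by at most $k$. These facts extend to infinite weights by taking limits. We shall also use the tangent inequality for the matrix inverse,
\begin{equation}\label{eq:tangent}
(W+P)^{-1}\succeq K_\mu-K_\mu(W-\mu I)K_\mu .
\end{equation}
Fix $\kappa_1\in(0,1/2)$, and call $\lambda$ \emph{central} if $n^{\kappa_1}\le d\le n^{1/2}$.

\begin{lemma}\label{lem:trace}
Assume (A1)--(A5).
\begin{itemize}
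\item[(i)] For every $\delta\in(0,1)$ there is $\lambda_0>0$ such that w.h.p., on $[\lambda_n,\lambda_0]$, $\Tr H\ge(1-\delta)\xi\Tr A^{-1}$ in case (a) and $\Tr H\ge\delta^{-1}\Tr A^{-1}$ in case (b).
\item[(ii)] W.h.p., $\Tr H\ge c\,\ell_n^{1/2m}d$ for all central $\lambda$.
\item[(iii)] W.h.p., $\Tr H\le C\ell_n^{1/2m}d$ for all central $\lambda\in\mathcal G$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Lower bounds.} The function $\underline w(x)=\min\{w(x),w(-x)\}$ is nonincreasing on $(0,\infty)$. For deterministic $a\in(0,1)$, the weights $W_i^a=\underline w(|\epsilon_i|+a)$ are independent and bounded by $C/a$. If $|u|_\infty\le a$, then $W_i\ge W_i^a$. Since $p$ is bounded, and bounded away from zero near the origin, the common mean of these weights satisfies
\[
\mu=\mu(a)\asymp1+\int_a^1x^{-1}\psi(x)\,dx .
\]
Write $K=K_\mu$. We have $K_{jj}\le Cd/n$, $K_{ij}^2\le K_{ii}K_{jj}$, $K^2\preceq K/\mu$ and $\mu\Tr K\ge1$. Therefore
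\[
\sum_jK_{ij}^4\le C(d/n)K_{ii}^2,\qquad \sum_iK_{ii}^2\le C(d/n)(\mu\Tr K)^2 .
\]
Put $y=Ca^{-1}(n^{-1}d\log n)^{1/2}$. By Hoeffding's inequality, with probability at least $1-n^{-3}$,
\[
\sum_j(W_j^a-\mu)K_{ij}^2\le yK_{ii}\ \text{ for all }i,\qquad \sum_iW_i^aK_{ii}\ge(1-y)\mu\Tr K .
\]
If $y<1$, then \eqref{eq:tangent} gives $T(W^a)\ge(1-y)^2\mu\Tr K$. Take a union bound over a geometric grid of $\lambda$ with ratio $1+1/n$ and use monotonicity in $\lambda$. Then w.h.p.
\begin{equation}\label{eq:Tlow}
\Tr H\ge\{1-o(1)\}\Tr(\mu K_\mu),
\end{equation}
uniformly over any subinterval of $[\lambda_n,1]$ on which $|u|_\infty\le a$ and $y\to0$.

For (i), fix $a$ small and choose $\lambda_0$ by Lemma~\ref{lem:sup}. In case (a), $\mu(a)\uparrow\E w(\epsilon)\ge\xi$ as $a\downarrow0$, and $\mu K_\mu\succeq\min(\mu,\xi)A^{-1}$. In case (b), $\mu(a)\to\infty$ and \eqref{eq:trace} applies. In both cases the claim follows from \eqref{eq:Tlow}.

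For (ii), take $a=n^{-\kappa_1/3}$. For central $\lambda$ we have $y\to0$, and $|u|_\infty\le a$ by Lemma~\ref{lem:sup}. Since $\int_a^1x^{-1}\psi(x)\,dx=\int_0^{\log(1/a)}\psi(e^{-t})\,dt$ has a nonincreasing integrand, $\mu\asymp\ell_n$. Now use \eqref{eq:Tlow} and \eqref{eq:trace}.

\emph{Upper bound.} Let $\Pi$ be the orthogonal projection onto the null space of $\Omega$, and put $\Sigma=P+\Pi$. For $\pi$ in that null space, let $v(\pi)$ be the minimizer in Proposition~\ref{prop:det}. Any vector $\widehat v$ of fitted values remains a minimizer when $|\Pi v-\Pi\widehat v|^2/2$ is added to the objective. Hence $\widehat v=v(\Pi\widehat v)$.

By Lemma~\ref{lem:sup}, $|\Pi\widehat v|\le C\sqrt n$. The map $\pi\mapsto v(\pi)$ is Lipschitz with constant $\|\Sigma^{-1}\|\le Cn^{2m}$. As the null space has dimension $m$, there is a deterministic set of at most $n^C$ values of $\pi$, one of which satisfies $|v(\pi)-\widehat v|\le1/n$. By the eigenvalue bounds, the logarithm of the determinant in Proposition~\ref{prop:det} is at most
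\[
Cns+C+\sum_{k\ge1}\log\{1+C(d/k)^{2m}\}\le C(ns+d).
\]
Apply Markov's inequality and a union bound, noting that $d\ge\log n$. W.h.p., for all central $\lambda\in\mathcal G$ and all $s=2^jd/n\le2$, $j\ge0$,
\[
\#\{i:|r_i|<s\}\le Cns .
\]
Replace by one the weights of the at most $Cd$ residuals with $|r_i|<d/n$, and call the resulting matrix $W'$. Residuals with $|r_i|\ge s$ have weight at most $C\psi(s)/s$. Summing over the dyadic shells,
\[
\sum_iW_i'\le Cn+Cn\sum_{s\le1}\psi(s)\le Cn\ell_n .
\]
Finally apply \eqref{eq:tangent} with $\mu=\ell_n$ to the second formula for $T$. Since $0\preceq K_\mu PK_\mu\preceq K_\mu$, \eqref{eq:trace} gives
\[
\Tr H\le Cd+T(W')\le Cd+\Tr(\mu K_\mu)+\sum_iW_i'(K_\mu)_{ii}\le C\ell_n^{1/2m}d. \qedhere
\]
\end{proof}

\subsection*{A.4 Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
All statements below hold w.h.p. The infimum defining $\cR(n)$ is attained in $[\lambda_n,\lambda_0]$ for every fixed $\lambda_0$ and large $n$. So Lemmas~\ref{lem:exp} and \ref{lem:ends} give $\inf_{\lambda>0}L_n(\lambda)\asymp\cR(n)$.

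\emph{Bounds on the criterion.} Let $\bar g=n^{-1}\sum_ig(\epsilon_i)$. Then $\bar g\to\E g(\epsilon)\in(0,\infty]$ almost surely, and $c(|x|-1)\le g(x)\le C|x|$. Hence $\bar g\ge c$ and $\bar g\,\ell_n^{1/2m}\asymp n/\nu_n$. In particular $\nu_n\le Cn$. Write $T=\Tr H(\lambda)$ and
\[
\cC(\lambda)=n\GCV(\lambda)-n\bar g=\frac{n\bar g+\Delta_g}{(1-T/n)^2}-n\bar g ,
\]
so that $\cC(\hl)\le\inf_{\lambda\ge\lambda_n}\cC(\lambda)+1$. As $n\bar g+\Delta_g\ge0$,
\begin{equation}\label{eq:sandwich}
\cC\ge\Delta_g+2(\bar g+\Delta_g/n)T,\qquad\text{and}\qquad \cC\le4|\Delta_g|+8\bar gT\ \text{ if }T\le n/2 .
\end{equation}
Put $\chi=\E\{g'(\epsilon)\psi(\epsilon)\}\in(0,\infty)$. By Lemmas~\ref{lem:pop}, \ref{lem:sup} and \ref{lem:exp}, there is $c_1>0$ such that, for all sufficiently small $\lambda_0$,
\[
c_1R-\chi\Tr A^{-1}\le\Delta_g\le CR\qquad\text{on }[\lambda_n,\lambda_0].
\]
Let $\delta>0$ be small. On this interval $\Delta_g/n\ge-Cd/n\ge-\delta\bar g$. After reducing $\lambda_0$, Lemma~\ref{lem:trace}(i) gives $2\bar gT\ge(1-\delta)^2\chi\Tr A^{-1}$. In case (a) this uses $2\xi\bar g\ge(1-\delta)\chi$, which follows from \eqref{eq:key}. In case (b) it uses only $\bar g\ge c$. Consequently
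\[
\cC\ge\Delta_g+2(1-2\delta)\bar gT+2\delta\bar gT\ge c_1R-4\delta\chi\Tr A^{-1}+2\delta\bar gT .
\]
Fix $\delta$ so small that the middle term is at most $c_1R/2$ in absolute value, and fix $\lambda_0$ accordingly. Together with Lemma~\ref{lem:ends}(i), we obtain
\begin{equation}\label{eq:Clow}
\cC\ge c(R+\bar gT)\ \text{ and }\ T\ge cd\ \text{ on }[\lambda_n,\lambda_0],\qquad \cC\ge cn\ \text{ on }[\lambda_0,\infty).
\end{equation}
Take $\kappa_1=\kappa/(7m)$ and put $V(\lambda)=B(\lambda)+d/\nu_n$. By \eqref{eq:sandwich} and Lemma~\ref{lem:trace}(iii),
\begin{equation}\label{eq:Cup}
\cC(\lambda)\le CnV(\lambda)\qquad\text{for all central }\lambda\in\mathcal G .
\end{equation}

\emph{Part (i).} Suppose that $\nu_n\ge n^\kappa$. Every $\lambda\le1$ with $V(\lambda)\le C\ell_n\cR(\nu_n)$ is central. Indeed, $\cR(\nu_n)\le C\nu_n^{-2/3}$ and $\ell_n\le C\log n$, so such a $\lambda$ satisfies
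\[
d\le Cn^{1/3}\log n\qquad\text{and}\qquad d^{-4m}\le CB(\lambda)\le Cn^{-2\kappa/3}\log n .
\]
Since $V$ changes by a bounded factor when $\lambda$ is doubled, some central point of $\mathcal G$ has $V\le C\cR(\nu_n)$. By \eqref{eq:Cup}, $\cC(\hl)\le Cn\cR(\nu_n)=o(n)$. Then \eqref{eq:Clow} gives $\hl\le\lambda_0$ and $V(\hl)\le C\ell_n\cR(\nu_n)$, so $\hl$ is central. Inserting Lemma~\ref{lem:trace}(ii) into \eqref{eq:Clow} improves this to
\begin{equation}\label{eq:near}
V(\hl)\le C_1\cR(\nu_n)
\end{equation}
for a constant $C_1\ge1$. By Lemma~\ref{lem:exp}, $L_n(\hl)\le CV(\hl)$, which proves the upper bound.

For the lower bound, let $\lambda'=(2C_1)^{2m}\hl$, which is at most one. Since $B(\lambda)/\lambda^2$ is nonincreasing, \eqref{eq:near} gives
\[
\cR(\nu_n)\le V(\lambda')\le(2C_1)^{4m}B(\hl)+\cR(\nu_n)/2 .
\]
Hence $L_n(\hl)\ge cB(\hl)\ge c\cR(\nu_n)$.

\emph{Part (ii).} Suppose that $\nu_n<n^\kappa$. Using \eqref{eq:Cup} at a point with $d\asymp n^\kappa$, we get $\cC(\hl)\le Cn^{1+\kappa}/\nu_n\le C\bar g\,n^\kappa\log n$. If $\hl\ge\lambda_0$, Lemma~\ref{lem:ends}(i) applies. Otherwise \eqref{eq:Clow} gives $\hl^{-1/2m}\le Cn^\kappa\log n$, and $L_n(\hl)\ge c\hl^2\ge n^{-5m\kappa}$.

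\emph{Part (iii).} Here $\bar g\ge cn$. Keep the data fixed and let $\lambda\to\infty$ along a sequence on which the fitted values converge. The limit is a polynomial of degree less than $m$. Almost surely no such polynomial passes through $m+1$ observations, so all but at most $m$ weights stay bounded. Since $T(\mu I)\to m$ for fixed $\mu$, it follows that $\limsup T\le2m$. By \eqref{eq:sandwich} and Lemma~\ref{lem:ends}(i), $\cC(\hl)\le C(n+\bar g)\le C\bar g$. Then \eqref{eq:Clow} shows that $\hl$ exceeds a positive constant, and Lemma~\ref{lem:ends}(i) gives $L_n(\hl)\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Under (i), $\nu_n\asymp n$ w.h.p., and Theorem~\ref{thm:rate} gives (ii). Since $\cR(n)\le Cn^{-2m/(2m+1)}$, (ii) implies (iii).

Suppose that (i) fails. Then $n/\nu_n\to\infty$ in probability. Choose a deterministic sequence $a_n\to\infty$ with $a_n\le\log n$ and $\nu_n\le n/a_n^2$ w.h.p. It does not depend on $f_o$. Put $\lambda_n'=a_n^{2m}n^{-2m/(2m+1)}$. Treating $\lambda\ge\lambda_n'$ and $\lambda<\lambda_n'$ separately in the definition of $\cR(\nu_n)$, and using Theorem~\ref{thm:rate}(i) and (ii) with $\kappa=1/(10m)$, we find that w.h.p.
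\begin{equation}\label{eq:fail}
L_n(\hl)\ge c\min\{B(\lambda_n'),\,a_nn^{-2m/(2m+1)}\}.
\end{equation}
So (iii) would imply $B(\lambda_n')=O(a_n^{-2m}\lambda_n')$ for every $f_o\in\Sob$, the polynomial case being trivial. The maps $f_o\mapsto f_\lambda-f_o$ are bounded and linear from $\Sob$ to $\mathcal L^2$. By the uniform boundedness principle, the bound would hold uniformly on the unit ball of $\Sob$. But for $f_o=(1+\eta_k)^{-1/2}\varphi_k$ with $\eta_k\asymp1/\lambda_n'$, formula \eqref{eq:spectral} gives $B(\lambda_n')\asymp\lambda_n'$. This contradiction shows that (iii) implies (i).

Finally, a minimizer over all $\lambda>0$ is either a minimizer over $\lambda\ge\lambda_n$ or is covered by Lemma~\ref{lem:ends}(ii). In both cases it satisfies \eqref{eq:fail}, and the same argument applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
(i) We may take $\beta\le1$. Then $\sum_i|\epsilon_i|\le(\sum_i|\epsilon_i|^\beta)^{1/\beta}=O_P(n^{1/\beta})$, so $\nu_n\ge n^\kappa$ w.h.p.\ for some $\kappa>0$. As $\cR(\nu)\asymp\nu^{-2s/(2s+1)}$, Theorem~\ref{thm:rate}(i) gives the order of $L_n(\hl)$. The two terms of $V$ in \eqref{eq:near} bound $\hl$ from above and from below.

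(ii) The assumption gives $\limsup_nn\Pr(|\epsilon|>n^2)>0$. Hence $\Pr(\max_i|\epsilon_i|>n^2)$ does not tend to zero, and Theorem~\ref{thm:rate}(iii) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
We use Lemmas~\ref{lem:pop}--\ref{lem:ends} only with $q=\rho$, so (A5) is not needed. By Lemma~\ref{lem:sup}, w.h.p.\ $\max_i|\widetilde r_i-\epsilon_i|\le a_n:=n^{-1/4}\log n=o(s_n)$. By monotonicity, the $i$th summand of $\widehat\xi$ lies between the values of $\psi(\epsilon_i+s)-\psi(\epsilon_i-s)$ at $s=s_n-a_n$ and $s=s_n+a_n$. These variables have mean $2\xi s_n\{1+o(1)\}$ and variance $O(s_n)$. Hence $\widehat\xi\to\xi$ in probability. Similarly $\widehat\tau^2\to\tau^2$, because $|\psi(\widetilde r_i)^2-\psi(\epsilon_i)^2|\le C\{\psi(\epsilon_i+a_n)-\psi(\epsilon_i-a_n)\}$. It follows that, uniformly in $\lambda$,
\[
n\RC(\lambda)-\sum_i\rho(\epsilon_i)=\Delta_\rho(\lambda)+\{1+o_P(1)\}\tau^2\Tr A^{-1}.
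\]
Fix $\delta\in(0,1)$. By Lemmas~\ref{lem:pop}, \ref{lem:sup} and \ref{lem:exp}, there is $\lambda_0$ such that w.h.p.\ the right side lies between $(1-\delta)\xi nL_n(\lambda)/2$ and $(1+\delta)\xi nL_n(\lambda)/2$ for all $\lambda\in[\lambda_n,\lambda_0]$. On this interval $\inf L_n\asymp\cR(n)$, which is $O(n^{-2/3})$ and of larger order than $1/n$.

By Lemma~\ref{lem:ends}, the right side is at least $cn$ for $\lambda\ge\lambda_0$, and $L_n\ge c/\log^4n$ outside $[\lambda_n,\lambda_0]$. Thus w.h.p.\ $\widetilde\lambda\le\lambda_0$ and
\[
L_n(\widetilde\lambda)\le\Big\{\frac{1+\delta}{1-\delta}+o(1)\Big\}\inf_{\lambda>0}L_n(\lambda).
\]
Since $\delta$ is arbitrary, the theorem follows.
\end{proof}

\end{document}
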